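# PERTURBED NASH EQUILIBRIA OF BILINEARLY COUPLED GAMES WITH TWO NON-COMPACT STRATEGY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric Borwein-Preiss principle gives a Nash equilibrium of a convex game, after arbitrarily small perturbations, when all strategy sets but one are compact. We determine when this conclusion holds for two players with no compact strategy set, assuming that they interact through bounded bilinear forms $a$ and $b$ on a product of real Banach spaces. It holds for all bounded closed convex strategy sets if and only if one of the following is true: $a$ or $b$ is compact; both forms are weakly compact and $a+\lambda b$ is compact for some $\lambda>0$; or $a=\lambda b$ for some $\lambda>0$. Thus in reflexive spaces a zero-sum interaction tolerates every compact change, whereas a non-compact common-interest interaction tolerates no rank-one change of one player's form.

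The main tool is a smooth one-parameter family of non-convex functions on a Hilbert space with a uniformly isolated branch of stationary points which folds infinitely often and never crosses the parameter interval.

*2020 Mathematics Subject Classification.* Primary 49J35, 91A10; Secondary 46B28, 47H10.

## 1. Introduction

Parametric variational principles provide minimum points which depend continuously on a parameter, and so they can be combined with fixed point theorems. In this way Georgiev [4, Theorem 4.1] proved that a convex game satisfying suitable continuity and boundedness assumptions has a Nash equilibrium after arbitrarily small convex perturbations, provided that at most one strategy set is non-compact. The underlying principle was developed further in [3], [16].

We ask which interactions between two players allow *both* strategy sets to be non-compact. Some restriction is needed. By a theorem of Lin and Sternfeld [8], every non-compact closed convex subset of a Banach space has a Lipschitz self-mapping $T$ with $\inf\|x-Tx\|>0$. The costs $\|x-Ty\|$ and $\|y-x\|$ then admit no approximate equilibria. We consider the costs

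$$f_1(x,y)=\varphi(x)+a(x,y),\qquad f_2(x,y)=\psi(y)+b(x,y)$$

on bounded closed convex sets, where $\varphi,\psi$ are convex and lower semi-continuous and $a,b$ are bounded bilinear forms. We find all pairs $(a,b)$, on arbitrary real Banach spaces, for which every such game has perturbed equilibria (Theorem 4.1). For these pairs the perturbations can be taken linear. For every other pair there is a counterexample with $\varphi=\psi=0$.

For instance, let $a(x,y)=\sum x_ny_n$ and $b(x,y)=\sum\lambda_nx_ny_n$ on $\ell_2\times\ell_2$, with $(\lambda_n)$ bounded. Perturbed equilibria exist in all the corresponding games exactly when $(\lambda_n)$ is constant or converges to a non-positive limit (Corollary 5.1). We also characterize the $n$-tuples of spaces on which all bilinear interactions are admissible (Corollary 5.3).

The sufficient conditions in Theorem 4.1 have classical antecedents. Approximate equilibria under total boundedness assumptions go back to Wald [17] and Tijs [14]. The connection between minimax equalities, double limits and weak compactness is found in Young [18] and Simons [13]. Potential games are treated by Monderer and Shapley [10], and finite games in which $a+b$ has small rank by Kannan and Theobald [6]. Our main contribution is the converse: there are no other cases. We know of no earlier classification of this kind. It does not contain [4, Theorem 4.1], which permits non-linear interactions and one unbounded set.

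The difficult case is a common-interest game changed by a form of rank one. That form acts as a scalar parameter in a non-convex minimization problem. Without convexity, continuous $\varepsilon$-minimizers need not exist (see [15, Example 1.4]). On a compact convex set in finite dimensions, however, Browder's theorem [2] still gives a connected set of stationary points crossing the parameter interval. Lemma 3.1 shows that in Hilbert space this fails even for approximate stationary points. The idea of removing a fixed point along an infinite curve is familiar from [8]. Here it has to be carried out with a gradient field plus a linear operator of rank one.

## 2. Approximate and perturbed equilibria

All spaces are real. A bounded bilinear form $a$ on $E\times F$ is *compact* (*weakly compact*) if the operator $E\ni x\mapsto a(x,\cdot)\in F^*$ is compact (weakly compact). By the theorems of Schauder and Gantmacher, these notions are symmetric in the two variables. Grothendieck's criterion [5] states that $a$ is weakly compact if and only if

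$$\lim_n\lim_m a(x_n,y_m)=\lim_m\lim_n a(x_n,y_m)$$

for all bounded sequences for which both sides exist.

In this paper a *game* consists of non-empty bounded closed convex subsets $X_i$ of Banach spaces $E_i$, $i=1,\dots,n$, and costs

$$f_i(x)=\varphi_i(x_i)+\sum_{j\ne i}a_{ij}(x_i,x_j).\tag{1}$$

Here $\varphi_i:X_i\to\mathbb R$ is convex and lower semi-continuous, hence bounded below, and $a_{ij}$ is a bounded bilinear form on $E_i\times E_j$. We write $f_i(s,x_{\hat i})$ for the value obtained on replacing $x_i$ by $s$. The *regret* is

$$R(x)=\sum_{i=1}^n\Big(f_i(x)-\inf_{s\in X_i}f_i(s,x_{\hat i})\Big).$$

Its zeros are the Nash equilibria.

**Lemma 2.1.** *The following properties of a game are equivalent:*

(i) $\inf R=0$;

(ii) *for every $\varepsilon>0$ there are $x_i^*\in E_i^*$ with $\|x_i^*\|<\varepsilon$ such that the costs $f_i(x)+x_i^*(x_i)$ have a Nash equilibrium;*

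(iii) *for every $\varepsilon>0$ there are convex functions $\Delta_i:X_i\to\mathbb R$ and a Nash equilibrium $\bar x$ of the costs $f_i(x)+\Delta_i(x_i)$ such that each $\Delta_i$ is $\varepsilon$-Lipschitz near $\bar x_i$.*

*Proof.* Assume (i), and take $\eta>0$ and $x$ with $R(x)\le\eta^2$. By the Brøndsted-Rockafellar theorem [1], there are $\bar x_i\in X_i$ and $p_i\in E_i^*$ such that $\|\bar x_i-x_i\|\le\eta$, $\|p_i\|\le\eta$, and $\bar x_i$ minimizes $f_i(\cdot,x_{\hat i})+p_i$ on $X_i$. Then $\bar x$ is an equilibrium for the perturbations

$$x_i^*=p_i+\sum_{j\ne i}a_{ij}(\cdot,x_j-\bar x_j),$$

whose norms are $O(\eta)$. This proves (ii), which implies (iii).

Assume (iii). Compare $\bar x_i$ with $\bar x_i+\theta(s-\bar x_i)$ for $s\in X_i$ and small $\theta>0$. Convexity gives $f_i(\bar x)\le f_i(s,\bar x_{\hat i})+\varepsilon\|s-\bar x_i\|$. Hence $R(\bar x)\le\varepsilon\sum_i\operatorname{diam}X_i$. $\square$

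We call a game with these properties *solvable*. Property (iii) is the kind of conclusion obtained in [4].

**Lemma 2.2.** *For any non-empty finite sets $S_i\subset X_i$ there is $x\in\prod_i\operatorname{conv}S_i$ such that $f_i(x)\le f_i(s,x_{\hat i})$ for all $i$ and all $s\in S_i$.*

*Proof.* By Nash's theorem [11], the finite game on $\prod S_i$ has a mixed equilibrium. Let $x_i$ be the barycenter of the $i$-th mixed strategy. By (1) and the convexity of $\varphi_i$, the expected cost of player $i$ is at least $f_i(x)$. After a deviation to $s$ it equals $f_i(s,x_{\hat i})$. $\square$

## 3. A branch of stationary points with infinitely many folds

We call a function on a Hilbert space *regular* if it is Fréchet differentiable and its gradient is Lipschitz on bounded sets.

By the theorem of Lasry and Lions [7], every bounded uniformly continuous function on a Hilbert space is a uniform limit of bounded functions with bounded Lipschitz gradients. Let $d_A$ be the distance to a non-empty set $A$, and let $0<r_1<r_2$. Approximate $\min\{d_A,r_2\}$ within $(r_2-r_1)/3$ and compose with a suitable smooth function of one variable. We obtain a regular function with values in $[0,1]$ which equals $1$ where $d_A\le r_1$ and $0$ where $d_A\ge r_2$. We call it an *$(r_1,r_2)$-cutoff* of $A$.

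Let $e_0,e_1,\dots$ be the unit vectors of $\ell_2$, and put

$$I=[-2,2],\qquad Z=[-2,2]\times\Big\{w\in\ell_2:\sum_n|w_n|\le1\Big\}.$$

Points of the Hilbert space $\mathcal H=\mathbb R\times\mathbb R\times\ell_2$ are written $(t,z)=(t,s,w)$.

**Lemma 3.1.** *There are regular functions $G:\mathcal H\to\mathbb R$, $h:\mathcal H\to[-1,1]$ and a number $\delta>0$ with the following property. If $(t,z)\in I\times Z$ and*

$$\sigma(t,z):=\sup_{z'\in Z}\langle\nabla_zG(t,z),z-z'\rangle\le\delta,$$

*then $h(t,z)\in\{-1,1\}$; moreover, $h(t,z)=1$ if $t=-2$, and $h(t,z)=-1$ if $t=2$.*

*In particular, no connected subset of $\{\sigma\le\delta\}$ meets both $\{-2\}\times Z$ and $\{2\}\times Z$.*

*Proof. Step 1. The branch.* Fix a $C^\infty$ function $\tau:\mathbb R\to[0,1]$ with $|\tau'|\le2$, equal to $0$ for $t\le-1/2$ and to $1$ for $t\ge1/2$. Put

$$c_n(t)=(1-\tau(t))e_n+\tau(t)e_{n+1},\qquad n\ge0.$$

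These curves are $3$-Lipschitz. Looking at the coordinates $n$ and $m+1$, we see that

$$\|c_n(t)-c_m(t)\|^2\ge(1-\tau(t))^2+\tau(t)^2\ge\tfrac12\qquad(n<m).\tag{2}$$

Let $t_+=\max\{t,0\}$. For $n\ge1$ define the arcs

$$\begin{aligned}
A_0^+&=\{(t,s,c_0(t)):t\ge-2,\ s\ge0,\ s^2+t_+^2=1\},\\
A_n^+&=\{(t,s,c_n(t)):s\ge0,\ s^2+t^2=1\},\\
A_n^-&=\{(t,s,e_n):s\le0,\ s^2+t^2=1\},
\end{aligned}$$

and associate with them the functions

$$\begin{aligned}
G_0^+&=s^3/3+(t_+^2-1)s+\|w-c_0(t)\|^2,\\
G_n^+&=s^3/3+(t^2-1)s+\|w-c_n(t)\|^2,\\
G_n^-&=s^3/3+(t^2-1)s+\|w-e_n\|^2.
\end{aligned}$$

Let $A$ be the union of all the arcs. It is a bounded curve which starts at $(-2,1,e_0)$, runs through $A_0^+,A_1^-,A_1^+,A_2^-,\dots$, and stays in $\{t\le1\}$. Observe that

$$(t,s,e_m)\in A\quad\text{whenever } m\ge1,\ \ s^2+t^2=1,\ \ |t|\ge\tfrac12.\tag{3}$$

Indeed, such a point lies on $A_m^-$, $A_m^+$ or $A_{m-1}^+$.

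*Step 2. Gluing.* Put $r=1/100$. We claim that if $(t,s,w)$ is at distance less than $r$ from two different arcs, then the two associated functions agree at this point.

Proximity to $A_n^+$ gives $\|w-c_n(t)\|<4r$, and proximity to $A_m^-$ gives $\|w-e_m\|<r$. By (2), the arcs cannot both have the sign $+$, and clearly they cannot both have the sign $-$. So let them be $A_n^+$ and $A_m^-$. Then $|s|<r$, and $(t,s)$ is within $r$ of the unit circle, so $|t|>1/2$. Therefore $c_n(t)$ is one of the unit vectors $e_n,e_{n+1}$. It is within $5r$ of $e_m$, so it equals $e_m$. If $n=0$, this also forces $t>0$, because $m\ge1$. The claim follows.

The functions thus define a single function $G_A$ on $\{d_A<r\}$. Let $\omega$ be an $(r/2,3r/4)$-cutoff of $A$, and put

$$G_*=|s|^3/3-s+\|w-e_0\|^2,\qquad G=G_*+\omega\,(G_A-G_*),$$

where the last term is zero outside $\{d_A<r\}$.

Every open ball of radius $r/8$ lies either in $\{d_A\ge3r/4\}$ or in the open $r$-neighborhood of one arc. On each bounded set, the functions $G_n^\pm$, their gradients and the Lipschitz constants of their gradients are bounded uniformly in $n$. Hence $\nabla G$ is locally Lipschitz with a uniform constant on every ball of $\mathcal H$, and $G$ is regular.

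*Step 3. Isolation of the branch.* Choose $\delta>0$ with $8\delta+2\sqrt\delta\le r/4$. We show that, for $(t,z)\in I\times Z$,

$$\sigma(t,z)\le\delta\ \text{ and }\ d_A(t,z)<r/2\quad\Longrightarrow\quad d_A(t,z)\le r/4.\tag{4}$$

Take an arc at distance less than $r/2$ from $(t,z)$. Near this point $G$ coincides with the associated function, which we write as

$$s^3/3+(\rho(t)-1)s+\|w-c(t)\|^2.$$

Here $\rho(t)$ is $t^2$ or $t_+^2$, and $c$ is some $c_n$ or a constant $e_n$. Testing $\sigma$ with the points $(s\pm\frac12,w)$ and $(s,c(t))$ of $Z$ gives

$$|s^2+\rho(t)-1|\le2\delta,\qquad\|w-c(t)\|\le\sqrt\delta.$$

If the arc is $A_0^+$ and $t<0$, then $s>0$, and we put $(t',s')=(t,1)$. In all other cases let $(t',s')$ be the radial projection of $(t,s)$ onto the unit circle. Then $(t',s')$ is within $2\delta$ of $(t,s)$, so $(t',s',c(t'))$ is within $8\delta+\sqrt\delta$ of $(t,z)$.

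It remains to check that this point belongs to $A$. If $s'$ has the sign permitted on the chosen arc, the point lies on that arc. Otherwise $|s'|\le r/2+2\delta<r$. Then $|t'|>1/2$, and $t'>0$ if the arc is $A_0^+$. So $c(t')=e_m$ for some $m\ge1$, and (3) applies. This proves (4).

*Step 4. The function $h$.* Let $h=2\omega'-1$, where $\omega'$ is an $(r/4,r/2)$-cutoff of $A$. By (4), $h=\pm1$ wherever $\sigma\le\delta$. If $t=2$, then $d_A\ge1$ and $h=-1$.

The hyperplane $t=-2$ meets the $r$-neighborhood of only one arc, namely $A_0^+$. On this intersection $s>0$ and $G_0^+=G_*$. So $G=G_*$ on the whole hyperplane. If $\sigma(-2,s,w)\le\delta$, testing with $(1,w)$ and $(s,e_0)$ gives

$$(s|s|-1)(s-1)\le\delta,\qquad2\|w-e_0\|^2\le\delta.$$

The first inequality excludes $s<0$ and then yields $|s-1|\le\sqrt\delta$. Hence $d_A\le2\sqrt\delta\le r/4$, and $h=1$. $\square$

We now let the sign of $h$ drive the parameter. Write the points of $\mathbb R\times\mathcal H$ as $p=(u,t,z)$, denote the first two coordinates by $u(p)$ and $t(p)$, and let $e$ be the unit vector in the direction of $t$. Put

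$$P=[-1,1]\times I\times Z,\qquad K=1+\sup_{I\times Z}|\partial_tG|,$$

$$\Phi(p)=G(t,z)+\tfrac12\big(u-h(t,z)\big)^2,\qquad V(p)=\nabla\Phi(p)-Ku(p)\,e.$$

The function $\Phi$ is regular.

**Lemma 3.2.** *There is $\gamma>0$ such that $\sup_{p'\in P}\langle V(p),p-p'\rangle\ge\gamma$ for every $p\in P$.*

*Proof.* Suppose that the supremum tends to zero along a sequence $p_k=(u_k,t_k,z_k)$ in $P$. The components of $V$ are

$$V_u=u-h,\qquad V_t=\partial_tG-(u-h)\partial_th-Ku,\qquad V_z=\nabla_zG-(u-h)\nabla_zh.$$

Since $P$ is a product, we can test each component separately. Taking $u'=h(t_k,z_k)$ gives $u_k-h(t_k,z_k)\to0$. The $z$-component then gives $\sigma(t_k,z_k)\to0$. By Lemma 3.1 we may pass to a subsequence on which $h(t_k,z_k)$ is a constant $\iota\in\{-1,1\}$.

Now $u_k\to\iota$, so $-\iota V_t(p_k)\ge1-o(1)$. Testing with $t'=2\iota$ and using

$$V_t(p_k)(t_k-2\iota)=\big(-\iota V_t(p_k)\big)(2-\iota t_k),$$

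we obtain $t_k\to2\iota$. Since $\nabla G$ is Lipschitz on $I\times Z$, it follows that $\sigma(2\iota,z_k)\to0$. By Lemma 3.1, $h(2\iota,z_k)=-\iota$ for large $k$. This is impossible, because $h(t_k,z_k)=\iota$ and $h$ is Lipschitz on $I\times Z$. $\square$

The next lemma converts this vector field into a game. We use the definition of the regret also for strategy sets which are not closed.

**Lemma 3.3.** *Let $\alpha\ne\beta$ be real numbers, and define on $\ell_1\times\ell_1$*

$$a_0(x,y)=\alpha x_0y_0+\sum_{n\ge1}x_ny_n,\qquad b_0(x,y)=\beta x_0y_0+\sum_{n\ge1}x_ny_n.$$

*There are non-empty bounded convex sets $X_0,Y_0\subset\ell_1$ on whose product the regret for the costs $a_0,b_0$ has a positive infimum.*

*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla\Phi$ on $P$, and let $D=\operatorname{diam}P$. The functions

$$\varphi(p)=\Phi(p)+\tfrac L2\|p\|^2,\qquad\psi(q)=\tfrac L2\|q\|^2$$

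are convex and bounded on $P$. Consider first the following costs on $P\times P$:

$$g_1(p,q)=\varphi(p)-L\langle p,q\rangle-Kt(p)u(q),\qquad g_2(p,q)=\psi(q)-L\langle p,q\rangle.$$

Suppose that their regret at $(p,q)$ is at most $\varepsilon\in(0,1)$. The deviation of the second player to $p$ gives $\frac L2\|p-q\|^2\le\varepsilon$. Therefore

$$\|\nabla_pg_1(p,q)-V(p)\|\le(L+K)\sqrt{2\varepsilon/L}.$$

The gradient of $g_1(\cdot,q)$ is $2L$-Lipschitz on $P$. So the deviation of the first player to $p+\sqrt\varepsilon\,(p'-p)$ gives

$$\langle\nabla_pg_1(p,q),p-p'\rangle\le(1+LD^2)\sqrt\varepsilon\qquad\forall p'\in P.$$

For small $\varepsilon$ these two estimates contradict Lemma 3.2. Thus the regret for $g_1,g_2$ has a positive infimum.

Regard $p=(u,t,s,w_0,w_1,\dots)\in P$ as a sequence; its $\ell_1$-norm is at most $6$. Let $M$ be an upper bound of $\varphi$ and $\psi$ on $P$, and put $\kappa=K/(\beta-\alpha)$. Let $X_0$ and $Y_0$ consist, respectively, of the concatenated sequences

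$$\begin{aligned}
x&=\big(t(p),\ t(p),\ \xi,\ 1,\ -Lp\big),&&p\in P,\ \ \varphi(p)\le\xi\le M,\\
y&=\big(\kappa u(q),\ -\beta\kappa u(q),\ 1,\ \zeta,\ q\big),&&q\in P,\ \ \psi(q)\le\zeta\le M.
\end{aligned}$$

These sets are convex and bounded in $\ell_1$, and

$$a_0(x,y)=\xi+\zeta-L\langle p,q\rangle-Kt(p)u(q),\qquad b_0(x,y)=\xi+\zeta-L\langle p,q\rangle.$$

The regret for $a_0,b_0$ at $(x,y)$ equals the regret for $g_1,g_2$ at $(p,q)$ plus the non-negative number $\xi-\varphi(p)+\zeta-\psi(q)$. $\square$

## 4. Games with two non-compact strategy sets

By a *game with coupling $(a,b)$* we mean a two-player game of the form (1), with strategy sets $X\subset E$, $Y\subset F$ and costs $f_1=\varphi(x)+a(x,y)$, $f_2=\psi(y)+b(x,y)$.

**Theorem 4.1.** *Let $E,F$ be real Banach spaces and let $a,b$ be bounded bilinear forms on $E\times F$. The following assertions are equivalent.*

(A) *Every game with coupling $(a,b)$ is solvable.*

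(B) *For all non-empty bounded closed convex sets $X\subset E$, $Y\subset F$, the game with costs $a$ and $b$ is solvable.*

(C) *At least one of the following conditions holds:*

 (i) *$a$ or $b$ is compact;*

 (ii) *$a$ and $b$ are weakly compact, and $a+\lambda b$ is compact for some $\lambda>0$;*

 (iii) *$a=\lambda b$ for some $\lambda>0$.*

We need one more lemma, which locates the forms of Lemma 3.3 inside a given pair.

Call an array $(d_{nm})$ in a finite-dimensional space *stable* if it has a limit as $\min\{n,m\}\to\infty$ on each of the sets $n<m$, $n=m$ and $n>m$. By Ramsey's theorem and a diagonal argument, every bounded array becomes stable after restriction of both indices to a suitable common subsequence.

Put $c=(a,b):E\times F\to\mathbb R^2$. For $w\in\mathbb R^2$, a *$w$-system* is a pair of bounded sequences $(x_n)\subset E$, $(y_n)\subset F$ such that

$$c(x_n,y_m)-\delta_{nm}w\to0\quad\text{as }\min\{n,m\}\to\infty.$$

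Let $W$ be the set of all $w$ for which a $w$-system exists.

**Lemma 4.2.** (i) *$W$ is a linear subspace of $\mathbb R^2$.*

(ii) *If $\lambda w_1+\mu w_2=0$ for all $w\in W$, then $\lambda a+\mu b$ is compact.*

(iii) *For $w\in W$, $x_*\in E$ and $y_*\in F$, there is a $w$-system with $c(x_*,y_n)\to0$ and $c(x_n,y_*)\to0$.*

*Proof.* (i) Clearly $0\in W$ and $W$ is closed under scalar multiplication. Let $(x_n,y_n)$ be a $w$-system and $(x_n',y_n')$ a $w'$-system. We may assume that the arrays $c(x_n,y_m')$ and $c(x_n',y_m)$ are stable. Put

$$u_n=x_{4n}-x_{4n+1}+x'_{4n+2}-x'_{4n+3},\qquad v_n=\tfrac12\big(y_{4n}-y_{4n+1}+y'_{4n+2}-y'_{4n+3}\big).$$

Consider a term of $c(u_n,v_m)$ which pairs a primed difference with an unprimed one. Both indices of one difference are smaller than both indices of the other, so this term tends to zero by stability. The remaining terms show that $(u_n,v_n)$ is a $(w+w')$-system.

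(ii) Suppose that $k=\lambda a+\mu b$ is not compact. Then there are $\theta>0$ and vectors $x_n$ in the unit ball such that the distance from $k(x_n,\cdot)$ to $\operatorname{span}\{k(x_i,\cdot):i<n\}$ exceeds $\theta$. By the Hahn-Banach theorem, this distance is the norm of the restriction of $k(x_n,\cdot)$ to the common kernel of the preceding functionals. So there are $y_n$ in the unit ball with

$$k(x_i,y_n)=0\quad(i<n),\qquad k(x_n,y_n)>\theta.$$

We may assume that $c(x_n,y_m)$ is stable, with limits $c^<$ on $n<m$ and $c^=$ on $n=m$. Then

$$u_n=x_{3n+1}-x_{3n},\qquad v_n=y_{3n+1}-y_{3n+2}$$

form a $w$-system for $w=c^=-c^<$, and $\lambda w_1+\mu w_2\ge\theta$.

(iii) Take a $w$-system for which $c(x_*,y_n)$ and $c(x_n,y_*)$ converge, and replace it by $x_{2n}-x_{2n+1}$ and $\frac12(y_{2n}-y_{2n+1})$. $\square$

*Proof of Theorem 4.1.* Multiplying either cost by a positive constant affects neither solvability nor (C). The implication (A) $\Rightarrow$ (B) is trivial.

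**(C) $\Rightarrow$ (A).** Fix a game with coupling $(a,b)$ and a number $\varepsilon>0$.

*Case* (i). By symmetry, assume that $a$ is compact. The set $\{a(\cdot,y):y\in Y\}$ is totally bounded in $E^*$, so there is a finite set $S\subset X$ containing an $\varepsilon$-minimizer of $f_1(\cdot,y)$ for every $y\in Y$. The set $\{b(x,\cdot):x\in\operatorname{conv}S\}$ is compact, so there is a finite set $T\subset Y$ containing an $\varepsilon$-minimizer of $f_2(x,\cdot)$ for every $x\in\operatorname{conv}S$. Lemma 2.2 gives a point with regret at most $2\varepsilon$.

*Case* (ii). We may assume that $k=a+b$ is compact, and we use a Galerkin argument. Order by inclusion the pairs $\nu=(S,T)$ of finite subsets of $X$ and $Y$ which contain a fixed point of $X$ and of $Y$, respectively. Let $(x_\nu,y_\nu)$ be given by Lemma 2.2. Comparison with the fixed points shows that $\varphi(x_\nu)$ and $\psi(y_\nu)$ are bounded. Passing to a subnet, we may assume that

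- $\varphi(x_\nu)\to\bar\varphi$ and $\psi(y_\nu)\to\bar\psi$;
- $a(\cdot,y_\nu)\to x^*$ weakly in $E^*$, and $b(x_\nu,\cdot)\to y^*$ weakly in $F^*$;
- $k(x_\nu,\cdot)\to\ell$ in norm, and $\ell(y_\nu)\to\bar k$.

In particular, $k(x_\nu,y_{\nu'})\to\bar k$ as $\nu$ and $\nu'$ increase independently. For fixed $x\in X$ and $y\in Y$ we eventually have

$$\varphi(x_\nu)+\psi(y_\nu)+k(x_\nu,y_\nu)\le\varphi(x)+a(x,y_\nu)+\psi(y)+b(x_\nu,y).$$

Consequently

$$\bar\varphi+\bar\psi+\bar k\le\inf_X(\varphi+x^*)+\inf_Y(\psi+y^*).\tag{5}$$

Choose a tail of the net on which $\varphi(x_\nu)$, $\psi(y_{\nu'})$ and $k(x_\nu,y_{\nu'})$ are within $\varepsilon$ of their limits. By Mazur's theorem there are convex combinations $\bar x$ of the $x_\nu$ and $\bar y$ of the $y_\nu$ in this tail such that $|b(\bar x,\cdot)-y^*|\le\varepsilon$ on $Y$ and $|a(\cdot,\bar y)-x^*|\le\varepsilon$ on $X$. By convexity and bilinearity,

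$$f_1(\bar x,\bar y)+f_2(\bar x,\bar y)\le\bar\varphi+\bar\psi+\bar k+3\varepsilon.$$

Together with (5), this gives $R(\bar x,\bar y)\le5\varepsilon$.

*Case* (iii). We may assume that $a=b$. The function $\varphi(x)+\psi(y)+a(x,y)$ is bounded below on $X\times Y$, and each of its $\varepsilon$-minimizers has regret at most $2\varepsilon$.

**(B) $\Rightarrow$ (C).** Suppose that (i), (ii) and (iii) all fail. For the costs $a,b$, the infimum of the regret does not change when bounded strategy sets are replaced by their closures. So it is enough to find bounded convex sets for which this infimum is positive.

*Case 1. $W$ contains a vector with two positive coordinates.* After rescaling the costs, $(1,1)\in W$. Since (iii) fails, there are $x_*,y_*$ with

$$\alpha:=a(x_*,y_*)\ne b(x_*,y_*)=:\beta.$$

Take $a_0,b_0,X_0,Y_0$ from Lemma 3.3. Let $\gamma_0>0$ be the infimum of their regret, and let $C$ bound the $\ell_1$-norms on $X_0\cup Y_0$. Choose $\eta>0$ with $4C^2\eta<\gamma_0$.

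Take a $(1,1)$-system as in Lemma 4.2 (iii). Put $u_0=x_*$, $v_0=y_*$, and $u_n=x_{N+n}$, $v_n=y_{N+n}$ for $n\ge1$. If $N$ is large, then

$$|a(u_n,v_m)-a_0(e_n,e_m)|\le\eta,\qquad|b(u_n,v_m)-b_0(e_n,e_m)|\le\eta\qquad\forall n,m\ge0.$$

Define bounded operators $J_1:\ell_1\to E$ and $J_2:\ell_1\to F$ by $J_1e_n=u_n$ and $J_2e_n=v_n$. On $X_0\times Y_0$, the costs $a(J_1\cdot,J_2\cdot)$ and $b(J_1\cdot,J_2\cdot)$ differ from $a_0$ and $b_0$ by at most $C^2\eta$. Hence the regret on $J_1X_0\times J_2Y_0$ is at least $\gamma_0-4C^2\eta>0$.

*Case 2. $W$ does not meet the open positive quadrant.* Since $W$ is a subspace, it is annihilated by a non-zero pair $(\lambda,\mu)$ with $\lambda,\mu\ge0$. By Lemma 4.2 (ii), $\lambda a+\mu b$ is compact. Since (i) fails, $\lambda,\mu>0$, and we may assume that $k=a+b$ is compact. Since (ii) fails, $a$ is not weakly compact. We now reproduce the classical game in which the larger integer wins (cf. [17]).

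By Grothendieck's criterion there are bounded sequences $(x_n),(y_n)$ such that $a(x_n,y_m)$ is stable, with different limits $a^<$ on $n<m$ and $a^>$ on $n>m$. Changing the signs of all $x_n$ if necessary, we have $a^<>a^>$. Since $k$ is compact, we may also assume that $k(x_n,y_m)\to\bar k$ as $\min\{n,m\}\to\infty$. Then $b(x_n,y_m)\to\bar k-a^<$ on $n<m$.

Let $\eta=(a^<-a^>)/4$. Discard finitely many terms so that the values of $k$, and the off-diagonal values of $a$ and $b$, are within $\eta$ of their limits. Let $x\in\operatorname{conv}\{x_n\}$ and $y\in\operatorname{conv}\{y_n\}$, and take $j$ larger than all indices used in these two convex combinations. Then

$$R(x,y)\ge k(x,y)-a(x_j,y)-b(x,y_j)\ge\bar k-a^>-(\bar k-a^<)-3\eta=\eta.$$

So (B) fails in this case too. $\square$

## 5. Applications

The first corollary shows the different behavior of opposed and common interests.

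**Corollary 5.1.** *Let $(\lambda_n)$ be a bounded real sequence, and let*

$$a(x,y)=\sum_nx_ny_n,\qquad b(x,y)=\sum_n\lambda_nx_ny_n\qquad(x,y\in\ell_2).$$

*Every game with coupling $(a,b)$ is solvable if and only if $(\lambda_n)$ is constant or converges to a non-positive limit.*

*Proof.* Both forms are weakly compact, and a diagonal form is compact exactly when its coefficients tend to zero. So conditions (i), (ii) and (iii) of Theorem 4.1 mean, respectively, that $\lambda_n\to0$, that $\lambda_n$ tends to a negative limit, and that $\lambda_n$ is a positive constant. $\square$

**Remark 5.2.** For every $\theta\ne0$, however small, Corollary 5.1 gives weakly compact convex sets $X,Y\subset\ell_2$ on which the game with costs

$$\langle x,y\rangle\qquad\text{and}\qquad\langle x,y\rangle+\theta x_0y_0$$

is not solvable. Hence compactness in [4, Theorem 4.1] cannot be weakened to weak compactness, even for these costs. Independent mixed strategies given by Borel probability measures do not help, because the expected costs equal the costs at the barycenters.

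Finally, we determine the spaces in which any number of bilinearly coupled players may have non-compact strategy sets.

**Corollary 5.3.** *Let $E_1,\dots,E_n$ be real Banach spaces, $n\ge2$. Every game of the form (1) on bounded closed convex subsets of these spaces is solvable if and only if every bounded operator from $E_i$ to $E_j^*$ is compact whenever $i\ne j$.*

*In particular, for $E_i=\ell_{p_i}$ with $1<p_i<\infty$, this happens exactly when $1/p_i+1/p_j<1$ for all $i\ne j$.*

*Proof.* Suppose that all the forms $a_{ij}$ are compact, and let $\varepsilon>0$. For each $i$, the functionals $\sum_{j\ne i}a_{ij}(\cdot,x_j)$ with $x_j\in X_j$ form a totally bounded set. So some finite set $S_i\subset X_i$ contains an $\varepsilon$-minimizer of $f_i(\cdot,x_{\hat i})$ for every $x_{\hat i}$. Lemma 2.2 gives $\inf R\le n\varepsilon$.

Conversely, let $a$ be a non-compact form on $E_i\times E_j$, and let $b$ differ from $a$ by a form of rank one. The pair $(a,b)$ satisfies none of the conditions in Theorem 4.1 (C). We obtain an unsolvable game for players $i$ and $j$, and give each remaining player the strategy set $\{0\}$.

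For the last assertion, recall that for $1<p,q<\infty$ all bounded operators from $\ell_p$ to $\ell_q$ are compact if $p>q$, by Pitt's theorem [12] (see also [9]). If $p\le q$, the inclusion is not compact. $\square$
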